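# Secrecy Capacity Region of the Gaussian Multiple Access Wiretap Channel with Common Message above an Explicit SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian Multiple Access Wiretap Channel with Common Message (MAWC-CM). Both receivers decode a common message, and two confidential messages must be hidden from the second receiver. Let $N>1$ be the ratio of the noise variances of the two receivers. We determine the entire three-dimensional secrecy capacity region, under weak secrecy, in two cases: (a) both signal-to-noise ratios (SNRs) at the legitimate receiver are at least 20 dB, for any $N>1$; (b) $N\ge6$ and both SNRs are at least $4/N$. The region is achieved by Gaussian superposition coding with power control. If in addition both SNRs are at least $N^2$, it is strictly larger than the convex hull of the previously known Gaussian inner bound.

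## I. Introduction

The study of secrecy over noisy channels began with Wyner's wire-tap channel [1]. Csiszár and Körner [2] added a common message that the eavesdropper must also decode, and found the capacity region for one transmitter.

Less is known for two transmitters. Tekin and Yener [3] gave an achievable region and the secrecy sum capacity of the degraded Gaussian multiple access wire-tap channel. Ekrem and Ulukus [4] derived a multi-letter outer bound for channels with a weak eavesdropper, and from it a half-bit approximation in the Gaussian case. Neither model has a common message. Wiese and Boche [5] included one, but required it to be secret as well. Liang and Poor [6] solved a Gaussian model with a common message and a single confidential message, which is hidden from the other transmitter.

The MAWC-CM was introduced by Zivari-Fard, Akhbari, Ahmadian-Attari and Aref [7]. Their Gaussian inner bound [7, Theorem 5] uses a fixed split of each user's power between the common and confidential signals. Their Gaussian outer bound [7, Theorem 4] constrains only $R_0$ and $R_1+R_2$. The two bounds do not meet, and we know of no later work that closes the gap.

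In this paper, we close it under either of the conditions in (5) below. We tighten the outer bound, and we enlarge the inner bound by letting the power split vary with time. We also prove that this variation is necessary at high SNR. The main step is to show that Gaussian inputs are optimal. This is not automatic: on the interference channel, non-Gaussian inputs can beat Gaussian Han–Kobayashi coding even with power control [8]. Here the entropy power inequality (EPI) does not suffice, because the bound on $R_1$ involves two observations that share the same noise.

The converse starts from multi-letter bounds of the type used in [3], [4]. We take a maximizing input, whose existence is shown as in [9], and perturb it. We then compare score functions by projection, in the tradition of Stam [10] and Madiman and Barron [11]. Hermite expansions were used for Fisher information by Brown [12] and for Gaussian networks by Abbe and Zheng [13]. The new ingredient is an inequality that controls the shared noise (Lemma 4), together with its use at the maximizer (Lemma 6).

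Section II describes the model. Section III states the bounds and the capacity results and gives examples. Section IV concludes, and the longer proofs are in the appendices.

## II. Notations and System Model

Logarithms are natural unless rates are given in bits. For real random variables, $\langle U,V\rangle=E[UV]$ and $\|U\|^2=E[U^2]$.

**Definition 1.** The Gaussian MAWC-CM has inputs $X_1,X_2$. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$, where
$$Y=X_1+X_2+G,\qquad Z=Y+G'. \tag{1}$$
The noises $G\sim\mathcal N(0,1)$ and $G'\sim\mathcal N(0,d)$ are independent and memoryless, and $d=N-1>0$.

Only the marginal channels affect capacity. So (1) is the model of [7] with $N=\sigma_2^2/\sigma_1^2$ and powers measured in units of $\sigma_1^2$.

**Definition 2.** A code of length $n$ has independent uniform messages $W_0,W_1,W_2$ with rates $R_0,R_1,R_2$. Encoder $j$ maps $(W_0,W_j)$ and its own independent randomness to $X_j^n$, with $E|X_j^n|^2\le nP_j$. The legitimate receiver estimates all three messages, and the eavesdropper estimates $W_0$.

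**Definition 3.** A rate triple is achievable if, along some sequence of codes, both average error probabilities and $\frac1nI(W_1,W_2;Z^n)$ tend to zero. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable triples.

## III. Gaussian MAWC-CM

For a pair $q=(q_1,q_2)\ge0$ of confidential signal powers, write
$$a=1+q_1,\quad b=N+q_2,\quad s=1+q_1+q_2,\quad S=N+q_1+q_2. \tag{2}$$
Thus $S=a+b-1=s+d$. Define
$$\begin{gathered}f_1=\tfrac12\log\frac{ab}{S},\qquad f_2=\tfrac12\log\frac{(1+q_2)(N+q_1)}{S},\qquad f_\Sigma=\tfrac12\log\frac{Ns}{S},\\ T(Q)=N+P_1+P_2+2\sqrt{(P_1-Q_1)(P_2-Q_2)}.\end{gathered} \tag{3}$$

An *allocation* is a finitely supported random pair $q\ge0$ whose mean $Q=Eq$ satisfies $Q_j\le P_j$. Let $\mathcal R$ be the closure of the set of nonnegative triples that satisfy, for some allocation,
$$R_0\le\tfrac12E\log\frac{T(Q)}{S},\qquad R_1\le Ef_1,\qquad R_2\le Ef_2,\qquad R_1+R_2\le Ef_\Sigma. \tag{4}$$
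The set $\mathcal R$ is convex because $\log T$ is concave. Constant allocations give exactly the inner bound of [7, Theorem 5].

Our converse holds under either of the conditions
$$\text{(a)}\ \ \min\{P_1,P_2\}\ge100;\qquad\qquad\text{(b)}\ \ N\ge6\ \text{ and }\ \min\{P_1,P_2\}\ge4/N. \tag{5}$$

### A. Outer Bound

**Theorem 1 (Outer bound).** If (5a) or (5b) holds, then $\mathcal C\subseteq\mathcal R$.

*Proof:* See Appendix C, which uses the lemmas of Appendices A and B.

### B. Inner Bound

**Theorem 2 (Achievability).** For any $N>1$ and any powers, the rates (4) are achievable for every allocation with $S\le T(Q)$ almost surely.

*Proof:* We use the coding theorem [7, Theorem 2] with $V_j=X_j$, extended to power-constrained Gaussian channels as in [7, Theorem 5]. It states that if $X_1-U-X_2$ is a Markov chain and $EX_j^2\le P_j$, then nonnegative rates are achievable when
$$\begin{aligned}R_0&\le I(U;Z),\\ R_j&\le I(X_j;Y|X_{3-j},U)-I(X_j;Z|U),\quad j=1,2,\\ R_1+R_2&\le I(X_1,X_2;Y|U)-I(X_1,X_2;Z|U),\\ R_0+R_1+R_2&\le I(X_1,X_2;Y)-I(X_1,X_2;Z|U).\end{aligned}$$
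The last inequality is redundant here, since $I(U;Z)\le I(U;Y)$.

Let $U_0,U_1,U_2$ be independent standard Gaussians, independent of $q$. Put $U=(q,U_0)$ and
$$X_j=\sqrt{\frac{(P_j-Q_j)(T-S)}{T-ES}}\;U_0+\sqrt{q_j}\,U_j,$$
omitting the first term if $T=ES$. Then $EX_j^2=P_j$. Since $T-ES=(\sqrt{P_1-Q_1}+\sqrt{P_2-Q_2})^2$, the common signals add up to $\sqrt{T-S}\,U_0$. Hence $Z\sim\mathcal N(0,T)$ for every value of $q$, and the mutual informations evaluate to (4). ∎

### C. Secrecy Capacity Region

**Theorem 3.** If (5a) or (5b) holds, then $\mathcal C=\mathcal R$.

*Proof:* See Appendix C.

**Theorem 4.** If $\min\{P_1,P_2\}\ge N^2$, then the closed convex hull of the inner bound of [7, Theorem 5] is a proper subset of $\mathcal R$. If (5a) or (5b) also holds, it is therefore a proper subset of $\mathcal C$.

*Proof:* See Appendix D.

**Remark 1.** When $\min\{P_1,P_2\}\ge d$, the section $R_0=0$ of $\mathcal C$ is the triangle $R_1+R_2\le f_\Sigma(P_1,P_2)$ found in [3], and constant powers achieve it. The need for power control in Theorem 4 is thus caused by the common message.

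### D. Examples

The second example of [7] has powers $1$ and noise variances $0.1$ and $0.6$. In our units, $P_1=P_2=10$ and $N=6$, so Theorem 3 gives its whole capacity region.

For one boundary point, take the constant allocation $q=(2,0)$. It achieves $(R_0,R_1,R_2)\approx(1.228,\,0.585,\,0)$ bits. Lemmas 1 and 6(i) below show that $R_0$ cannot be increased at these confidential rates. The multipliers are
$$\mu=1,\qquad\lambda=(\tfrac56,\tfrac23),\qquad\kappa=T(q)\sqrt{\lambda_1\lambda_2},\qquad\nu=\tfrac35(\kappa+5).$$
At the same confidential rates, the outer bound derived in [7, Appendix D] allows $R_0\approx1.262$ bits.

If both powers are raised to $P_1=P_2=36$, Theorem 4 shows that the inner bound of [7] is strictly suboptimal, even after taking its convex hull.

## IV. Conclusions

We have determined the secrecy capacity region of the two-user Gaussian MAWC-CM under (5), and shown that power control is necessary at high SNR. The constants in (5) are not optimized. We do not settle the cases $N<6$ with $\min\{P_1,P_2\}<100$, and $N\ge6$ with $\min\{P_1,P_2\}<4/N$.

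## Appendix A: Reduction to an Extremal Inequality

Fix $\kappa,\lambda_1,\lambda_2>0$ and $\mu,\nu\ge0$, and put $c=\kappa+\mu+\nu$. Define
$$g(q)=\mu\log a+\mu\log\frac bN+\nu\log s-c\log\frac SN-\lambda\cdot q. \tag{6}$$
Equivalently, $g=2\mu f_1+2\nu f_\Sigma-\kappa\log(S/N)-\lambda\cdot q$. Let $\mathcal M$ be the compact set of maximizers of $g$ on $[0,\infty)^2$.

Let $X_1,X_2$ be independent random vectors in $\mathbb R^n$ with finite second moments. Let $Y,Z$ be as in (1), and put
$$A=X_1+G,\qquad B=X_2+G+G'.$$
For $V\in\{A,B,Y,Z\}$, let $L(V)=2h(V)-2h(V|X_1,X_2)$. Set
$$F=\mu L(A)+\mu L(B)+\nu L(Y)-cL(Z)-\sum_j\lambda_j\operatorname{tr}\operatorname{Cov}X_j. \tag{7}$$
For $X_j\sim\mathcal N(0,q_jI)$ we have $F=ng(q)$. The extremal inequality we need is
$$F\le n\max g\quad\text{for all $n$ and all independent }X_1,X_2. \tag{8}$$

**Lemma 1.** Every triple in $\mathcal R$ satisfies
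$$2[\kappa R_0+\mu R_1+\nu(R_1+R_2)]\le\Psi:=\max_{Q\le P}\Big[\kappa\log\frac{T(Q)}N+\lambda\cdot Q\Big]+\max g, \tag{9}$$
where the maximum allows negative $Q_j$. If (8) holds, every triple in $\mathcal C$ satisfies (9).

*Proof:* The first claim follows from (4) and (6).

For the second, consider a code and omit the superscripts $n$. The inputs are independent given $W_0$. Put $Q_j=\frac1nE\operatorname{tr}\operatorname{Cov}(X_j|W_0)$. The Cauchy–Schwarz inequality, applied to the conditional means, gives $E|Z|^2\le nT(Q)$.

Let $\bar L(V)$ be the average of $L(V)$ over the conditional laws given $W_0$. Fano's inequality gives
$$2nR_0\le n\log(T(Q)/N)-\bar L(Z)+o(n).$$
Since $I(W_1,W_2;Z|W_0)\le I(W_1,W_2;Z)+H(W_0|Z)=o(n)$, degradedness gives
$$\begin{aligned}nR_1-o(n)&\le I(W_1;Y|Z,W_0)\le I(X_1;Y|Z,W_0)\\&\le I(X_1;Y|X_2,W_0)-I(X_1;Z|W_0)=\tfrac12[\bar L(A)+\bar L(B)-\bar L(Z)].\end{aligned}$$
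In the same way, $2n(R_1+R_2)\le\bar L(Y)-\bar L(Z)+o(n)$. Take the weighted sum of the three bounds and apply (8) for each value of $W_0$. ∎

We next choose the multipliers. Put
$$\delta(q)=2(f_1-f_\Sigma)=\log\Big(1+\frac{q_2(q_1-d)}{Ns}\Big).$$

**Lemma 2.** Let $\kappa>0$ and $w_1\ge w_2\ge0$. There are $\mu\in[0,w_1-w_2]$, $\nu=w_1-\mu$, $\lambda_1,\lambda_2>0$, and an allocation supported on $\mathcal M$, with the following properties.

(i) Some triple that satisfies (4) for this allocation has $2(\kappa R_0+w_1R_1+w_2R_2)=\Psi$.

(ii) Its mean $Q$ is the unique maximizer in (9). With $T=T(Q)$ and $\chi=\sqrt{(P_1-Q_1)(P_2-Q_2)}$,
$$T\ge\frac{\kappa}{\sqrt{\lambda_1\lambda_2}},\qquad\lambda_1(P_1-Q_1)=\lambda_2(P_2-Q_2)=\frac{\kappa\chi}{T}\le\frac\kappa4. \tag{10}$$

(iii) If $\mu>0$, there is $q^*\in\mathcal M$ with $a^*\le N$ and $\partial_2g(q^*)=0$. Moreover, $\lambda_1\ge\lambda_2$ and $Q_1\le d$.

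*Proof:* Optimize the first maximum in (9) for fixed $\chi$, and then over $\chi$. Its maximizer is unique and is given by
$$\lambda_j(P_j-Q_j)=\chi\sqrt{\lambda_1\lambda_2},\qquad T=\max\{N+P_1+P_2,\ \kappa/\sqrt{\lambda_1\lambda_2}\}.$$
Its value is at least $\lambda\cdot P+\kappa\log(T/N)-\kappa$. Also $\max g\ge g(0)=0$. So the convex function $\Psi(\mu,\lambda)$, with $\nu=w_1-\mu$, attains its minimum on $[0,w_1-w_2]\times(0,\infty)^2$ on a compact set. Choose a minimizer with the least $\mu$.

By Danskin's theorem, the subgradients of $\Psi$ are the vectors $(E\delta,\,Q-Eq)$, where $q$ is finitely supported on $\mathcal M$. Hence some such $q$ has $Eq=Q$, with $E\delta\le0$ if $\mu>0$ and $E\delta\ge0$ if $\mu<w_1-w_2$. Since $Q\ge0$, we have $T\ge4\chi$. This proves (ii).

For (i), take $R_0$ equal to its bound in (4), $R_1=\min\{Ef_1,Ef_\Sigma\}$ and $R_2=Ef_\Sigma-R_1$. This triple satisfies (4), because $f_j\ge0$ and $f_1+f_2\ge f_\Sigma$. By the sign conditions on $E\delta$, twice its weighted sum is
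$$2\kappa R_0+2w_1Ef_\Sigma+\mu E\delta=\Psi.$$

For (iii), minimality of $\mu$ gives $\max(g-t\delta)>\max g$ for small $t>0$. A maximizer of $g-t\delta$ therefore has $\delta<0$, so it has $q_1<d$, $q_2>0$ and $\partial_2(g-t\delta)=0$. Let $q^*$ be a limit point of these maximizers as $t\to0$. From $\partial_1g(q^*)\le0=\partial_2g(q^*)$ we get
$$\lambda_1-\lambda_2\ge\mu(1/a^*-1/b^*)\ge0. \tag{11}$$

Finally, suppose $Q_1>d$. Define $x\le Q_1+Q_2$ by $\log(N+x)=E\log S$. Put $q_1'=\min\{Q_1,x\}$ and $q_2'=x-q_1'$. Then $q'\le Q$ and $\delta(q')\ge0$. Let $g_0=g-\mu\delta=w_1\log s-c\log(S/N)-\lambda\cdot q$. Since $\log s$ is concave in $\log S$,
$$\max g=Eg\le Eg_0\le g_0(q')\le g(q').$$
Equality must hold throughout, so $q'=Q\in\mathcal M$ and $\delta(Q)=0$. Thus $Q_2=0$ and $a>b$ at $Q$. But then $\partial_2g(Q)>\partial_1g(Q)=0$, a contradiction. ∎

When $\mu>0$, we rescale all weights and multipliers so that $\mu=1$. Put
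$$D=d\nu,\qquad\theta=\frac cS-\frac\nu s=\frac{1+\kappa-D/s}{S}.$$
Then $\partial_1g=1/a-\theta-\lambda_1$ and $\partial_2g=1/b-\theta-\lambda_2$. At any point where $\partial_2g=0$,
$$\kappa=\frac{q_1}b-S\lambda_2+\frac Ds. \tag{12}$$
At $q^*$ this is at most $(a^*-1)/N+D/a^*$, a convex function of $a^*\in[1,N]$. Hence
$$\kappa\le\max\{D,\ (d+D)/N\}. \tag{13}$$

**Lemma 3.** Take the multipliers of Lemma 2, with $\mu=1$.

(i) If $q\in\mathcal M$ and $\nabla g(q)=0$, then
$$\lambda_1a^2+\lambda_2b^2+D\,\frac{a^2+b^2}{s^2}\ge1. \tag{14}$$

(ii) The set $\mathcal M$ has a componentwise largest point $q^+$, and $\partial_2g(q^+)=0$. If $\mathcal M$ has more than one point, then $D\le2$.

*Proof:* (i) The second derivative of $g$ in the feasible direction $(a^2,b^2)$ is nonpositive. This gives $(a^2+b^2)(\theta-D/s^2)\le S=a+b-1$. Now substitute $\theta a^2=a-\lambda_1a^2$ and $\theta b^2=b-\lambda_2b^2$.

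(ii) On $\mathcal M$, the first-order conditions give
$$a=\max\{1,(\theta+\lambda_1)^{-1}\}\le b=\max\{N,(\theta+\lambda_2)^{-1}\}.$$
So $\mathcal M$ is totally ordered, and larger points have smaller $\theta$. If $q^+\ne q^*$, then $b^+>b^*\ge N$. In either case $\partial_2g(q^+)=0$.

Let $q^-\ne q^+$ be in $\mathcal M$, and put $\Pi=a^+a^-+b^+b^-$. The formulas for $a$ and $b$ give
$$S^+-S^-\le\Pi(\theta^--\theta^+)=\Pi\,\frac{S^+-S^-}{S^-}\Big(\theta^+-\frac D{s^+s^-}\Big).$$
Since $\theta^+\le1/b^+\le1/a^+$, we have $\Pi\theta^+\le S^-+1$. Therefore $D\Pi\le s^+s^-\le(a^++b^+)(a^-+b^-)\le2\Pi$. ∎

## Appendix B: Optimality of Gaussian Inputs

The first lemma controls the noise shared by $A$ and $B$.

**Lemma 4.** Let $\ell\in\{1,2\}$. Let $\varphi,\psi,t',t$ be centered, square-integrable real functions of $A,B,Y,Z$ respectively. If $\ell=2$, assume also that $E[\psi\cdot(G+G')]=0$. Suppose that $\alpha,\beta\in(0,1]$ and $\Omega\ge0$ satisfy
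$$N^{-\ell}\alpha+\beta\le1+(1-N^{-\ell})\Omega. \tag{15}$$
Then
$$2\langle\varphi+\psi,t\rangle\le\|t\|^2+\frac{\|\varphi\|^2}\alpha+\frac{\|\psi\|^2}\beta+\Omega\|t'-t\|^2.$$

*Proof:* Let a subscript $0$ denote orthogonal projection onto the closed span of the Hermite polynomials in $(G,G')$ of degree at least $\ell$. Then $\varphi_0$ and $t_0'$ are functions of $G$, while $\psi_0$ and $t_0$ are functions of $G+G'$.

Put $\hat t=E[t_0|G]$. The correlation between $G$ and $G+G'$ is $N^{-1/2}$, so Mehler's formula gives $\|\hat t\|^2\le N^{-\ell}\|t_0\|^2$. Consequently,
$$\|t'-t\|^2\ge\|t_0'-t_0\|^2\ge\|t_0-\hat t\|^2\ge(1-N^{-\ell})\|t_0\|^2.$$

Given $(G,G')$, the variables $\varphi$ and $\psi$ are independent. By assumption, $E[\psi|G,G']=\psi_0$. Hence $\langle\varphi,\psi\rangle=\langle\varphi_0,\psi_0\rangle$. Expand $\|\varphi+\psi-t\|^2\ge\|\varphi_0+\psi_0-t_0\|^2$, cancel this common term, and use $\alpha,\beta\le1$. We obtain
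$$\begin{aligned}2\langle\varphi+\psi,t\rangle-\|t\|^2-\frac{\|\varphi\|^2}\alpha-\frac{\|\psi\|^2}\beta&\le2\langle\varphi_0,\hat t\rangle+2\langle\psi_0,t_0\rangle-\|t_0\|^2-\frac{\|\varphi_0\|^2}\alpha-\frac{\|\psi_0\|^2}\beta\\&\le(N^{-\ell}\alpha+\beta-1)\|t_0\|^2.\end{aligned}$$
Now apply (15). ∎

We turn to the maximizers of $F$. Fix $n$, $\mu=1$, $\nu\ge0$ and $\lambda_1,\lambda_2>0$. Up to the end of Lemma 5, $c$ may be any real number.

A centered maximizer exists. Indeed, each $L(V)$ is nonnegative and grows at most logarithmically in the input variances. So a centered maximizing sequence has bounded second moments and a weakly convergent subsequence. Along such a sequence, entropies after adding nondegenerate Gaussian noise converge [9], and second moments are lower semicontinuous.

Fix a centered maximizer and a unit vector $e$. Put $\xi_j=e\cdot X_j$ and $K_j=E\xi_j^2$. Let $\rho_V$ be the derivative in direction $e$ of the log-density of $V$, evaluated at $V$, and let $J_V=\|\rho_V\|^2$. Define
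$$m_1=\lambda_1+cJ_Z-\nu J_Y-J_A,\qquad m_2=\lambda_2+cJ_Z-\nu J_Y-J_B.$$

Choose reference powers $r_1,r_2\ge0$, and put $v_1=a=1+r_1$ and $v_2=b=N+r_2$. We use two choices of $(s,S)$:

- the *additive* choice $s=1+r_1+r_2$, $S=s+d$;
- the *intrinsic* choice $s=1/J_Y$, $S=1/J_Z$.

In both cases put $\omega=\nu/s$ and $\theta=c/S-\omega$. With $(v_A,v_B,v_Y,v_Z)=(a,b,s,S)$, define
$$\varepsilon_V=v_V\rho_V+e\cdot V,\qquad\eta_j=r_j\rho_Y+E[\xi_j|Y],\qquad\zeta_j=r_j\rho_Z+E[\xi_j|Z].$$
Tweedie's formula gives $\varepsilon_A=r_1\rho_A+E[\xi_1|A]$ and $\varepsilon_B=r_2\rho_B+E[\xi_2|B]$. The score of an independent sum is the conditional mean of the score of a summand. Hence
$$\eta_1=E[\varepsilon_A|Y],\quad\zeta_1=E[\varepsilon_A|Z],\quad\zeta_2=E[\varepsilon_B|Z],\quad\zeta_j=E[\eta_j|Z].$$

For the additive choice, $\eta_1+\eta_2=\varepsilon_Y$ and $\zeta_1+\zeta_2=E[\varepsilon_Y|Z]=\varepsilon_Z$. For the intrinsic choice, these identities hold up to multiples of $\rho_Y$ and $\rho_Z$ respectively, and $\rho_Y\perp\varepsilon_Y$, $\rho_Z\perp\varepsilon_Z$. Write
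$$\Phi_1=\|\varepsilon_A\|^2,\quad\Phi_2=\|\varepsilon_B\|^2,\quad\Phi=\|\varepsilon_Z\|^2,\quad u=\|\varepsilon_Y-\varepsilon_Z\|^2,\quad p_j=\langle\zeta_j,\varepsilon_Z\rangle.$$
Then, for both choices, $p_1+p_2=\Phi$ and $\langle\eta_1+\eta_2,\varepsilon_Y\rangle=\|\varepsilon_Y\|^2=\Phi+u$.

**Lemma 5.** We have $m_1,m_2\ge0$, and
$$\frac{\Phi_j}{v_j}+\omega\langle\eta_j,\varepsilon_Y\rangle-(\theta+\omega)p_j=(K_j-r_j)\Big(\frac1{v_j}-\theta-\lambda_j\Big)-m_jr_j, \tag{16}$$
$$c\|\zeta_2\|^2\le\Phi_2+\nu\|\eta_2\|^2+m_2r_2^2. \tag{17}$$

*Proof:* Let $c_V$ be the coefficient of $L(V)$ in $F$. Sums below run over the three outputs that contain $X_j$. We perturb $X_j$ in three ways.

First, add independent Gaussian noise of variance $t$ along $e$. De Bruijn's identity gives $\sum c_VJ_V\le\lambda_j$, that is, $m_j\ge0$.

Second, replace $X_j$ by $X_j+t\xi_je$. The derivative of $h(V)$ at $t=0$ is $-\langle\xi_j,\rho_V\rangle$. This is the gradient formula of [14], which needs only finite second moments. Hence $\sum c_V\langle\xi_j,\rho_V\rangle=-\lambda_jK_j$.

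Third, multiply the law of $X_j$ by $1+t\phi$, where $\phi$ is bounded and centered. The second derivative of $h(V)$ at $t=0$ is $-\|E[\phi|V]\|^2$. Hence $\sum c_V\|E[\phi|V]\|^2\ge\lambda_j|E[\phi X_j]|^2$. Letting $\phi\to\xi_j$ in $L^2$ gives $\sum c_V\|E[\xi_j|V]\|^2\ge\lambda_jK_j^2$.

To get (16), sum the identity
$$\frac1{v_V}\big\langle r_j\rho_V+E[\xi_j|V],\,\varepsilon_V\big\rangle=r_jJ_V+\langle\xi_j,\rho_V\rangle+\frac{K_j-r_j}{v_V}$$
with weights $c_V$. To get (17), note that the three conditions give
$$\sum c_V\|r_2\rho_V+E[\xi_2|V]\|^2\ge\lambda_2(K_2-r_2)^2-m_2r_2^2.\qquad∎$$

**Lemma 6.** Let $\mu=1$, $c=1+\kappa+\nu$ and $\lambda_1\ge\lambda_2>0$.

(i) Suppose that $\nabla g(q)=0$ at some $q\ge0$ with
$$q_1(\lambda_1-\lambda_2)+S\lambda_2>1/N. \tag{18}$$
Then (8) holds and $\mathcal M=\{q\}$.

(ii) Suppose that (13) holds and (8) fails. Then
$$D\le D_N:=\frac14+\frac1{2(N+1)}+\frac1{(N+1)^2}\le\frac34. \tag{19}$$
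If $N\ge3/2$, then also $D\le0.48$.

(iii) Under the assumptions of (ii),
$$N\lambda_2+(1-N^{-2})\frac{\kappa N\lambda_1}{1+\kappa+N\lambda_1}+\nu\le\frac{1+\kappa}{N^2-1}. \tag{20}$$

*Proof of (i):* The EPI gives $L(Y)/n\le\log(Ne^{L(Z)/n}-d)$. The right side is concave in $L(Z)$. Taking its tangent at the value given by $q$,
$$L(Y)\le n\log s+\frac Ss\Big(L(Z)-n\log\frac SN\Big).$$
Thus $F\le F'+\text{const}$, where $F'$ is (7) with $(\nu,c)$ replaced by $(0,\theta S)$. Equality holds for $X_j\sim\mathcal N(0,q_jI)$. It suffices to show that this is the only centered maximizer of $F'$.

Apply Lemma 5 to $F'$, with $r=q$ and the additive choice. The value of $\theta$ is unchanged. Since $\nabla g(q)=0$, (16) reads
$$\Phi_j/v_j+m_jq_j=\theta p_j.$$
Suppose that $\Phi_1+\Phi_2>0$. Summing over $j$ shows that $\theta>0$ and $\Phi>0$. Also $p_j\ge0$ and $\Phi_j\le\theta v_jp_j$.

By (17) and $q_2\le b$, we have $S\|\zeta_2\|^2\le bp_2$. Together with $p_2^2\le\Phi\|\zeta_2\|^2$, this gives $p_2\le b\Phi/S$, and so $p_1\ge q_1\Phi/S$.

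Now apply Lemma 4 with $\ell=1$, $\alpha=1$, $\beta=d/N$, $\Omega=0$ and
$$\varphi=\frac{\varepsilon_A}{\theta a},\qquad\psi=\frac{\beta\varepsilon_B}{\theta b},\qquad t=\varepsilon_Z.$$
Since $1/a-1/b=\lambda_1-\lambda_2\ge0$, we obtain
$$\theta\Phi\ge\frac{p_1}a+\frac{\beta p_2}b\ge\frac\Phi S\Big(\frac{q_1}a+\frac dN\Big).$$
But $\theta S=1+q_1/b-S\lambda_2$, so this contradicts (18).

Hence $\varepsilon_A=\varepsilon_B=0$ for every $e$, so $A\sim\mathcal N(0,aI)$ and $B\sim\mathcal N(0,bI)$. Characteristic functions then give $X_j\sim\mathcal N(0,q_jI)$.

*Proof of (ii):* Take a centered maximizer that violates (8). Choose an orthonormal eigenbasis of the Fisher information matrix of $B$. For each basis vector $e$, set
$$r_1=1/J_A-1\ge0,\qquad r_2=1/J_B-N\ge0.$$
Then $\Phi_j=K_j-r_j$. If $\Phi_1=\Phi_2=0$ for every basis vector, both inputs are Gaussian with independent coordinates in this basis, and $F\le n\max g$. So we can fix a basis vector $e$ with $\Phi_1+\Phi_2>0$.

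For either choice of $(s,S)$, summing (16) gives
$$\theta\Phi=(\theta+\lambda_1)\Phi_1+(\theta+\lambda_2)\Phi_2+m_1r_1+m_2r_2+\omega u. \tag{21}$$
Because $e$ is an eigenvector, $E[\varepsilon_B\cdot(G+G')]=-bNJ_Be+Ne=0$. So Lemma 4 applies to $\varepsilon_A,\varepsilon_B,\varepsilon_Y,\varepsilon_Z$ with $\ell=2$. Whenever (15) holds with $\ell=2$, it gives
$$\Phi\le\Phi_1/\alpha+\Phi_2/\beta+\Omega u. \tag{22}$$

Use the intrinsic choice. Then $m_j\ge0$ means $\theta+\lambda_j\ge1/v_j$, so (21) forces $\theta>0$. Put
$$\alpha=\frac\theta{\theta+\lambda_1},\quad\beta=\frac\theta{\theta+\lambda_2},\quad\Omega=\frac\omega\theta,\quad\tau=d\Omega,\quad\Gamma=2-\alpha-\beta.$$
If (15) held strictly, we could increase $\alpha$ and $\beta$ slightly, and (22) would contradict (21). Hence $(1-\alpha)+N^2(1-\beta)+(N^2-1)\Omega\le1$. In particular,
$$\Gamma+(N+1)\tau\le1,\qquad\tau<\tfrac12. \tag{23}$$

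For the intrinsic choice, $u=S-s-d$ and $\Phi-\Phi_1-\Phi_2=a+b-1-S$. Apply (22) with the parameters $(1,1,1/(N^2-1))$ in place of $(\alpha,\beta,\Omega)$. This gives $a+b-1-S\le u/d$.

Put $\vartheta=\theta(1+u/d)$. The relations $1+\kappa=(\theta+\omega)S-\omega s$ and $\alpha+\beta\le\theta(a+b)$ now give
$$\theta s+(d+\tau)\vartheta=1+\kappa,\qquad\theta s+N\vartheta\ge2-\Gamma. \tag{24}$$
We have $D=\tau\theta s<(1+\kappa)/2$. With (13), this forces $D<1$, and therefore
$$N(1-\kappa)\ge1-D. \tag{25}$$
Eliminating $\vartheta$ from (24) and using (25),
$$(1-\tau)\theta s\le1+D-2\tau+(d+\tau)\Gamma.$$
Multiply by $\tau$ and rearrange:
$$D\le\tau+\frac{\tau(d+\tau)\Gamma}{1-2\tau}\le\frac14+\frac\tau2+\frac{\tau^2\Gamma}{1-2\tau}.$$
The second step uses $d\tau\Gamma\le(1-2\tau)^2/4$, which follows from (23). Since $\Gamma\le1-2\tau$ and $\tau\le1/(N+1)$, we obtain (19).

If $N\ge3/2$, then $\Gamma\le1-2.5\tau$. The bound $D\le0.48$ then follows from $0.96\tau-2.5\tau^3\le0.23$. This holds because the maximum of the left side over $\tau\ge0$ is $0.64\sqrt{0.128}<0.229$.

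*Proof of (iii):* Keep the same $e,r_1,r_2$, but use the additive choice. Since $D<1$, we have $0<\theta\le(1+\kappa)/S$. Put $\gamma=1/(1+\kappa)$ and $\Omega=\omega/\theta$, so that $\Omega\ge\gamma\nu$.

Write (17) as $(1+\kappa)\|\zeta_2\|^2\le\Phi_2+\nu(\|\eta_2\|^2-\|\zeta_2\|^2)+m_2r_2^2$. Multiply by $\theta\gamma\le1/S$ and use $\|\eta_2\|\ge\|\zeta_2\|$. This gives
$$(\theta+\omega)\|\zeta_2\|^2-\omega\|\eta_2\|^2\le\theta\gamma\Phi_2+m_2r_2.$$
We have $\|\zeta_2\|^2=\|\zeta_1\|^2+p_2-p_1$ and $\|\eta_2\|^2=\|\eta_1\|^2+\langle\eta_2-\eta_1,\varepsilon_Y\rangle$. Substitute these, apply (16), and use $\|\eta_1\|^2\le\Phi_1$:
$$(\theta+\lambda_2-\theta\gamma)\Phi_2\le(\theta+\lambda_1+\omega)\Phi_1+m_1r_1.$$
This bounds $\lambda_1\Phi_1+m_1r_1$ from below. Inserting the bound in (21),
$$\Phi\ge\Phi_1+(1+k)\Phi_2+\Omega u,\qquad k=\frac{\lambda_2}\theta+\frac{\lambda_1(1-\gamma)}{\theta+\lambda_1+\omega}.$$

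We have $\Phi_2>0$, since otherwise (22) gives $\Phi\le\Phi_1$ while (21) gives $\Phi>\Phi_1$. Comparing with (22) for $\alpha=1$ therefore forces
$$\frac k{1+k}+(1-N^{-2})\Omega\le N^{-2}.$$
It follows that $1/(1+k)\ge1-N^{-2}$, and then that $k+\Omega\le1/(N^2-1)$. Finally, use $\Omega\ge\gamma\nu$, $\theta\le(1+\kappa)/N$ and $\theta+\lambda_1+\omega\le(\theta+\lambda_1)/(1-N^{-2})$ to obtain (20). ∎

## Appendix C: Proof for Theorems 1 and 3

Fix positive weights $(\kappa,w_1,w_2)$. By symmetry, assume $w_1\ge w_2$. Take the multipliers and the allocation of Lemma 2. We prove two claims:

1. Inequality (8) holds.
2. Every point of $\mathcal M$ has $S\le T$.

Since $\nu\ge w_2$, Claim 1 and Lemmas 1 and 2(i) give
$$\max_{\mathcal C}(\kappa R_0+w_1R_1+w_2R_2)\le\frac\Psi2=\max_{\mathcal R}(\kappa R_0+w_1R_1+w_2R_2).$$
Claim 2 and Theorem 2 turn this into an equality. Both regions are compact, convex and closed under decreasing the rates. So Theorems 1 and 3 follow.

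Because $ES\le T$, Claim 2 holds whenever $S$ is constant on $\mathcal M$.

### 1) The case $\mu=0$

Define $x\ge0$ by $L(Z)=n\log(1+x/N)$. The EPI gives $L(Y)\le n\log(1+x)$. The maximum entropy bound gives $\sum_j\operatorname{tr}\operatorname{Cov}X_j\ge nx$. Hence
$$F/n\le\nu\log(1+x)-c\log(1+x/N)-x\min_j\lambda_j\le\max g.$$
The middle expression is the maximum of $g$ on $q_1+q_2=x$, and it is strictly concave in $\log(N+x)$. So $S$ is constant on $\mathcal M$, and both claims hold.

From now on $\mu=1$. By (11), $a^*/b^*\ge1-N\lambda_1$ and $1/a^*\le1/N+\lambda_1$. If $N\lambda_1<\min\{1,d\}$, then $q_1^*>0$, so (14) applies at $q^*$. Since $a^*\le N$ and $s^*\ge a^*$, it gives
$$1\le N^2\lambda_1+D+\frac{N^2\lambda_2+D}{(1-N\lambda_1)^2}. \tag{26}$$

### 2) Condition (5b)

In this part, $q_1,a,b,s,S$ refer to the point $q^+$. Put $a_0=1+5/(3N)$, so that $a_0<1.28$.

**Suppose $a\le a_0$.** Then $P_1-Q_1\ge P_1-q_1\ge7/(3N)$. Also
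$$T\ge N+(P_2-Q_2)\ge2\chi\sqrt{N/(P_1-Q_1)}.$$
By (10), $\kappa\ge2\lambda_1\sqrt{N(P_1-Q_1)}\ge3.05\lambda_1$. From $\partial_1g\le0=\partial_2g$ we have $\lambda_1\ge1/a-1/N$. Then (12) gives
$$D\ge a\kappa-\frac{aq_1}N\ge3.05\Big(1-\frac{1.28}6\Big)-0.06>2.$$
Lemma 6(ii) gives Claim 1, and Lemma 3(ii) gives Claim 2.

**Suppose $a>a_0$.** Then $\nabla g(q^+)=0$. If (18) holds at $q^+$, Lemma 6(i) gives both claims. Otherwise, with $\Delta=\lambda_1-\lambda_2=1/a-1/b$,
$$q_1\Delta+S\lambda_2\le1/N. \tag{27}$$
Since $b\ge N$, this implies $a^2-Na+N\ge0$. At $a_0$ the quadratic equals $a_0^2-5/3<0$, so it is negative on $[a_0,N-a_0]$. Hence $a>N-a_0>4.72$. By (12) and (27),
$$\kappa\ge\frac{q_1}a-\frac1N>0.62.$$

Next, $a/q_1<1.27$ and $a\Delta\le a/(Nq_1)<0.212$. So $b<1.27a$ and $S/q_1=1+b/q_1<2.62$. Therefore
$$S\lambda_1\le\frac S{q_1}(q_1\Delta+S\lambda_2)<0.44<\kappa.$$
By (10) and $\lambda_2\le\lambda_1$, we get $S\le T$. This is Claim 2.

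Suppose that (8) fails. Then $0.62<\kappa\le1$ by (25). Inequality (20) first gives $N\lambda_1/(1+\kappa+N\lambda_1)\le0.077$. Hence
$$\frac{(1-N^{-2})\kappa}{(1+\kappa)(1+\kappa+N\lambda_1)}\ge\frac{35}{36}\cdot0.923\cdot\frac\kappa{(1+\kappa)^2}>0.21.$$
Multiply (20) by $(N^2-1)/(1+\kappa)$ and use $N\ge6$:
$$1.2N^2\lambda_1+2.9N^2\lambda_2+3.5D\le1.$$
In particular $N\lambda_1<0.139$, so (26) gives
$$N^2\lambda_1+1.35N^2\lambda_2+2.35D\ge1.$$
These two inequalities are incompatible, since $\lambda_1>0$. This proves Claim 1.

### 3) Condition (5a)

We may assume $N<6$, since otherwise (5b) holds. As $Q_1\le d<5$, (10) gives $\lambda_1\le\kappa/380$.

**Claim 1.** Suppose that (8) fails. Lemma 6(ii) and (25) give $\kappa\le11/12$, so $\lambda_1<1/400$.

First let $N\ge3/2$. Then (26) gives
$$1\le\big(1+(1-N/400)^{-2}\big)\big(N^2/400+D\big).$$
For $N\le5/2$, we use $D\le0.48$, and the right side is at most $2.013\cdot0.496<1$. For $5/2\le N\le6$, the convex function $N^2/400+D_N$ is below $0.491$ at both endpoints. The right side is then at most $2.031\cdot0.491<1$. Both cases are impossible.

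Now let $N<3/2$, and put $m=(a^*+b^*)/2\ge1$. From $a^*\le N\le b^*$ and $a^*/b^*\ge1-N\lambda_1$,
$$|m/N-1|\le0.002,\qquad|s^*/N-1|\le0.004,\qquad S^*\le2.006.$$
Up to an additive constant,
$$g=\log(ab)-(1+\kappa)\log S+\nu\log(s/S)-\lambda\cdot q. \tag{28}$$
Compare $q^*$ with the point $a=b=(25S^*+1)/2$, where $S=25S^*$. Optimality of $q^*$ gives
$$0\ge(1-\kappa)\log25+2\log\Big(1-\frac{0.48}m\Big)+\frac Dd\log\Big(1+\frac{0.96d}{s^*}\Big)-24\lambda_1S^*.$$
The power series of the logarithm gives $-2m\log(1-0.48/m)\le0.96+0.348/m$ for $m\ge1$. Multiply the last display by $N$. Use this bound, (25), and $\log(1+x)\ge x-x^2/2$ for $x\ge0$:
$$0\ge3.218(1-D)-\Big(0.962+\frac{0.35}N\Big)+D\Big(0.956-\frac{0.465d}N\Big)-0.181.$$
Since $D\le3/4$ and $1+d=N$, the right side is at least $2.075-1.697-0.35>0$. This contradiction proves Claim 1.

**Claim 2.** Suppose that $S^+>T$. Then $\mathcal M$ has more than one point, so $D\le2$. Also $s^+>200$, because $T\ge N+200$.

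We first show that $\kappa>0.505$. If not, then $359\lambda_1<0.478$. The expression (28) is at most $(1-\kappa)\log N$ at $q^*$. At the point $a=b=180$, it exceeds this value by at least
$$0.495\log\frac{359}6-\log4-\frac2{354}-0.478>0.$$
This contradicts the optimality of $q^*$.

Put $\kappa'=\kappa-D/s^+\ge\kappa-0.01>0$. At $q^+$, (12) gives $S\lambda_2=(a-1)/b-\kappa'$. Thus $a>1$, so $\partial_1g=0$ and $S\lambda_1=(b-1)/a-\kappa'$. For $x,y\ge\kappa'\ge0$ we have $(x-\kappa')(y-\kappa')\le(\sqrt{xy}-\kappa')^2$. Hence
$$S^+\sqrt{\lambda_1\lambda_2}\le1-\kappa'<\kappa.$$
By (10), $S^+<T$, a contradiction. This proves Claim 2. ∎

## Appendix D: Proof for Theorem 4

Assume $N^2\le P_1\le P_2$. Suppose that the closed convex hull of the rates (4) over constant allocations equals $\mathcal R$. Then, for every $\kappa>0$, some constant allocation maximizes $\kappa R_0+R_1$ over $\mathcal R$.

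Apply Lemma 2 with $(w_1,w_2)=(1,0)$. Equality in (9) shows that every such constant allocation lies in $\mathcal M$ and equals $Q$. Hence the continuous function
$$\frac\kappa2\log\frac{T(q)}S+\min\{f_1,f_\Sigma\}$$
has a unique maximizer $Q(\kappa)$ on $[0,P_1]\times[0,P_2]$, and $Q(\kappa)$ is continuous in $\kappa$.

As $\kappa\to\infty$, $Q(\kappa)\to0$. As $\kappa\to0$, $Q(\kappa)\to(P_1,P_2)$, because $P_1\ge d$ makes this point the unique maximizer of $\min\{f_1,f_\Sigma\}$. So we can choose $\kappa$ with $Q_1+Q_2=d$. At this point $a+b=2N$.

If $Q_2=0$, then $a=b=N$, and (10) gives $\lambda_1>\lambda_2$. Hence $\partial_2g(Q)>\partial_1g(Q)=0$, which contradicts $Q\in\mathcal M$.

If $Q_2>0$, then $Q_1<d$, so $f_1(Q)<f_\Sigma(Q)$. Equality in (9) then forces $\nu=0$ and $\mu=1$. By (12), $Q_1>0$ and $\kappa<d/N$. Now (14) and (10) give
$$1\le\lambda_1a^2+\lambda_2b^2\le\frac{\kappa(a+b)^2}{4(P_1-d)}<\frac{Nd}{N^2-d}=\frac{Nd}{Nd+1}.$$
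This is again a contradiction. ∎
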